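\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\bbm}{\begin{bmatrix}}
\newcommand{\ebm}{\end{bmatrix}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rms}{rms}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\begin{document}
\title{The limit of efficient refinement in non-negative matrix factorization with nearly pure pixels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Noise-free data that contain a pure pixel for every endmember can be factored exactly by convex optimization. We determine how well normalized data can be factored when the best pixels only have purity $1-\eps$ and the number of endmembers is part of the input. For noise-free data with linearly independent endmembers, linear programming gives a non-negative factorization with residual $O(\eps^2)$ in every column, while a dictionary selected from the data may leave a residual of order $\eps$. Our main result is that this cannot be improved. Unless P${}={}$NP, for each fixed $\eps\in(0,1]$ no polynomial time algorithm guarantees a root mean square residual of $c_K\eps^2$, even for well conditioned endmembers and with a dictionary that is $K$ times too large. Here $c_K>0$ depends only on $K$. More generally, if each endmember is at a constant distance from the convex hull of the others, the noise level is $\delta$ and the conditioning is $\sigma$, then the best residual that can be guaranteed in polynomial time is of order $\delta+\eps^2+\eps\min(1,\delta/\sigma)$, again unless P${}={}$NP. No constant depends on the dimensions.
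\end{abstract}

\section{Introduction}
\IEEEPARstart{N}{on-negative} matrix factorization (NMF) describes a data matrix $X$ as a product $AS$ of a non-negative dictionary, whose columns are called {\it endmembers}, and a non-negative matrix of {\it abundances}. The problem is NP-hard in general, but it becomes convex when every endmember occurs among the data as a {\it pure pixel}. Esser, M\"oller, Osher, Sapiro and Xin \cite{EMOSX} showed that for distinct, normalized, noise-free data, $l_{1,\infty}$ minimization then selects exactly the endmembers. They also proposed a non-convex refinement, which moves each selected column within a small ball to improve the fit, and they closed by asking whether the convex model extends to data whose pixels are only approximately pure. In this work we determine, up to constant factors, how good a fit any efficient refinement or extension can guarantee.

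The rest of the introduction describes the problem, the results and earlier work. Section \ref{sec:model} gives a convex refinement model and bounds its residual. Section \ref{sec:clique} connects nearly pure factorizations to clique covers and proves the matching lower bound for noise-free data. Section \ref{sec:ext} extends the construction to noisy data and to dependent endmembers. Three proofs are deferred to the appendix.

\subsection{Summary of the problem and geometric interpretation}
An exact factorization with $n$ endmembers is a cone with $n$ generators that contains the data and lies in the non-negative orthant. If there are pure pixels, they generate such a cone. If the best pixels contain a fraction $\eps$ of other materials, their cone may miss some of the data by about $\eps$. It then has to be widened without leaving the orthant.

Algebraically, each small contamination can be charged either to the dictionary or to the abundances. In the product
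\[
(I+E_A)(I+E_S)=I+E_A+E_S+E_AE_S,
\]
with $E_A$ and $E_S$ of size $\eps$, dividing the contamination between the two factors is a linear problem up to an error of size $\eps^2$. One might hope that repeated linearization would reduce the error to $\eps^4$, $\eps^8$ and so on, as in Newton's method. We show that in the worst case neither this nor any other polynomial time method gets below order $\eps^2$, unless P${}={}$NP.

\subsection{Our approach and results}
We consider data with purity $1-\eps$, noise level $\delta$, and endmembers with conditioning $\sigma$ that are each at a constant distance from the convex hull of the others. Section \ref{sec:data} has the definitions. Let
\begin{equation}\label{eq:Phi}
\Phi=\delta+\eps^2+\eps\theta,\qquad
\theta=\begin{cases}\min(1,\delta/\sigma)&\text{if }\sigma>0,\\ 1&\text{if }\sigma=0.\end{cases}
\end{equation}
Theorem \ref{thm:upper} reaches a residual of $O(\Phi)$ in every column by linear programming. Theorem \ref{thm:lower} shows that, unless P${}={}$NP, no polynomial time algorithm guarantees $c_K\Phi$. This remains so if the residual is averaged over the columns, the nearly pure pixels are revealed, and $Kn$ dictionary atoms are allowed for any constant $K$. For noise-free data this gives a dichotomy: the optimal order is $\eps^2$ for linearly independent endmembers and $\eps$ when they may be dependent.

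The upper bound is short, and the lower bound is the main contribution. The difficulty is that nearly pure pixels almost reveal the endmembers. A reduction must write these pixels down without knowing the solution that the endmembers encode. We hide the solution in a change of basis close to the identity, which cancels in the product $AS$. This requires auxiliary endmembers, and if there were many of them, $Kn$ atoms would be enough to bypass the encoded problem. We keep their number small with a Kronecker product construction. All matrices involved have bounded row and column sums, which is why the bound does not deteriorate with the dimensions.

\subsection{Related work}
Arora, Ge, Kannan and Moitra \cite{AGKM} gave a noise tolerant polynomial time algorithm under the pure pixel assumption, also called separability. Linear programming relatives of the model in \cite{EMOSX} are analyzed in \cite{BRRT,G13,GL,Miz}. These results apply to nearly pure pixels by treating the impurity as noise, and the resulting bounds are at best linear in $\eps$. The lower bounds in \cite{G13,GL,BG} concern the recovery of the endmembers by column selection. Minimum volume models can do without pure pixels if the data are sufficiently spread over the boundary of the simplex \cite{LMLCA,BGS}, which near purity does not imply.

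We study the residual and not the distance to the true endmembers, because near purity only determines the endmembers up to order $\eps$. For example, $X=\left[\begin{smallmatrix}1-\eps&\eps\\ \eps&1-\eps\end{smallmatrix}\right]$ factors both as $IX$ and as $XI$.

Vavasis \cite{Vav} proved that exact NMF is NP-hard. It is solvable in polynomial time for fixed $n$, with an exponent that must grow with $n$ under the exponential time hypothesis \cite{AGKM}. Optimal approximate factorization is hard already for rank two \cite{Van}. These results do not address nearly pure pixels, and we know of no earlier hardness result that holds for every fixed purity below one or that matches an algorithm for such data.

The closest reduction is that of Shitov \cite{Shi}, who encodes clique covers by a partially specified matrix with ones on the diagonal and zeros at non-edges. We start from the same encoding. We also use the set cover gadget of Lund and Yannakakis \cite{LY}, a blow-up in the spirit of \cite{GuLee}, and the observation of Dietzfelbinger, Hromkovi\v{c} and Schnitger \cite{DHS} that Kronecker powers of a $4\times4$ matrix of rank three separate rank from fooling set size. On the algorithmic side, our selection step is the one from \cite{AGKM} and our refinement is a constrained Gauss--Newton step.

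\section{Convex refinement model}\label{sec:model}
\subsection{Nearly pure data}\label{sec:data}
We write $X_j$ for the $j$th column of $X$ and $|X|$ for the entrywise absolute value. Inequalities between matrices are entrywise. For a vector, $\|\cdot\|$ is the $l_1$ norm. For a matrix it is the induced norm, which is the largest $l_1$ norm of a column. A matrix is {\it stochastic} if it is non-negative and its columns sum to one. For a matrix with $d$ columns let
\[
\rms(X)=\|X\|_F/\sqrt d\ \le\ \|X\|.
\]
We prove upper bounds in the larger of these two norms and hardness in the smaller one.

Let $\eps,\delta\in[0,1]$ and $\sigma\in[0,1/2]$ be rational. The class $\cC(\eps,\delta,\sigma)$ consists of the pairs $(X,n)$ in which $X$ is a rational stochastic $m\times d$ matrix that can be written as
\[
X=AS+N,
\]
with $A\in\R^{m\times n}$ and $S\in\R^{n\times d}$ stochastic, such that
\begin{enumerate}
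\item[(i)] every row of $S$ has an entry of at least $1-\eps$;
\item[(ii)] $\|N\|\le\delta$;
\item[(iii)] $\|Az\|\ge\sigma\|z\|$ for all $z\in\R^n$;
\item[(iv)] every column of $A$ is at $l_1$ distance at least $1/10$ from the convex hull of the other columns.
\end{enumerate}
The value $\sigma=0$ allows linearly dependent endmembers. The distance to the empty set is infinite. The dimensions $m,n,d$ are unrestricted.

\subsection{Endmember selection as preprocessing}
Selection alone can lose order $\eps$ even when $A=I$ and there is no noise. Let $0<\eps\le1/4$ and let $X$ have the $n(n-1)$ columns $(1-\eps)e_i+\eps e_j$ with $i\ne j$. Put $\lambda=\eps/(1-\eps)\le1/3$. The linear functional with coefficients $(\lambda,-\lambda^2,-1,\dots,-1)$ equals $\eps(1-\lambda^2)$ on the column with $(i,j)=(1,2)$ and is non-positive on all other columns. By symmetry, any dictionary of data columns that omits even one of them leaves an $l_1$ residual of at least $8\eps/9$ in that column.

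Selection does provide a starting point. The following lemma is the robust loner argument of \cite{AGKM}. We need it for a general norm, so a proof is included in Appendix \ref{app:select}.

\begin{lemma}\label{lem:select}
Let $X=AS+N$, where $S$ is stochastic and satisfies (i). Let $\nu$ be a norm on a space containing the columns of $X$ and $A$, such that $\nu(A_i)\le2$ and $\nu(N_j)\le\delta$ for all $i,j$, and (iv) holds for $\nu$. Suppose that $\tau=4\eps+\delta\le10^{-4}$. Then by computing polynomially many $\nu$-distances from a data column to a convex hull of data columns, one can find indices $j_1,\dots,j_n$ such that, up to their order, $S_{i,j_i}\ge1-1640\tau$ for all $i$.
\end{lemma}

\subsection{Refinement by linear programming}
Assume (ii) and (iii), and suppose we have indices $J=(j_1,\dots,j_n)$ with $S_{i,j_i}\ge1-\eps'$, where $\eps'\le1/4$. Let $Y=X_J$ and $P=S_J$, so that $Y=AP+N_J$. Then $\|P-I\|\le2\eps'$ and $\|P^{-1}\|\le2$. We first compute coefficients of the data with respect to $Y$, with no sign constraint:
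\begin{equation}\label{eq:lp1}
T\in\arg\min_{\|T\|\le2}\|X-YT\|.
\end{equation}
The feasible point $P^{-1}S$ has residual $N-N_JP^{-1}S$, so the minimum is at most $3\delta$. Hence
\[
\|A(PT-S)\|=\|(YT-X)+N-N_JT\|\le6\delta.
\]
Together with (iii) and the trivial bound $\|PT-S\|\le3$, this gives $\|PT-S\|\le6\theta$. Therefore
\[
\|A-Y\|\le\rho_A:=2\eps'+\delta,\qquad
\|S-T\|\le\rho_S:=4\eps'+6\theta.
\]
We now linearize the product at $(Y,T)$ and solve
\begin{equation}\label{eq:lp2}
\min_{\hat A\ge0,\ \hat S\ge0}\ \|X-(\hat AT+Y\hat S-YT)\|
\quad\text{such that}\quad \|\hat A-Y\|\le\rho_A,\ \ \|\hat S-T\|\le\rho_S.
\end{equation}
Both (\ref{eq:lp1}) and (\ref{eq:lp2}) are linear programs of polynomial size. The linearized product differs from $\hat A\hat S$ by $(\hat A-Y)(\hat S-T)$, which has norm at most $\rho_A\rho_S$ on the feasible set. Since $(A,S)$ is feasible, the minimum is at most $\delta+\rho_A\rho_S$. So every minimizer satisfies
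\begin{equation}\label{eq:res}
\|X-\hat A\hat S\|\le\delta+2\rho_A\rho_S,\qquad \|\hat A-A\|\le2\rho_A.
\end{equation}
For noise-free data with independent endmembers, the residual bound is $16\eps'^2$.

\begin{thm}\label{thm:upper}
There are an absolute constant $C$ and a polynomial time algorithm which, given $\eps,\delta,\sigma$ and $(X,n)\in\cC(\eps,\delta,\sigma)$, returns $\hat A,\hat S\ge0$ of inner dimension $n$ with
\[
\|X-\hat A\hat S\|\le C\Phi
\]
and, up to the order of the columns, $\|\hat A-A\|\le C(\eps+\delta)$. If $\delta=0$ and $\sigma>0$, condition (iv) is not needed.
\end{thm}

\begin{proof}
If $4\eps+\delta>10^{-4}$, zero matrices satisfy both bounds for $C$ large enough. Otherwise Lemma \ref{lem:select} with the $l_1$ norm gives $\eps'=1640(4\eps+\delta)<1/4$. By (\ref{eq:res}) the residual is $O(\delta+(\eps+\delta)(\eps+\delta+\theta))=O(\Phi)$, and $\|\hat A-A\|=O(\eps+\delta)$.

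If $\delta=0$ and $\sigma>0$, we apply the lemma instead with $\nu(x)=\min\{\|z\|:Xz=x\}$. By (i), $S$ has an $n\times n$ submatrix whose inverse has norm at most $2$. So $X$ and $A$ have the same range and $\nu(As)\le2\|s\|$. Since $A$ is injective, $Xz=As$ implies $Sz=s$, so $\nu(As)\ge\|s\|$. Thus the hypotheses on $\nu$ hold automatically. For either norm, distances to convex hulls are computed by linear programming.
\end{proof}

\section{The connection between nearly pure factorizations and clique covers}\label{sec:clique}
In this section we show that the term $\eps^2$ in (\ref{eq:Phi}) is necessary.

\subsection{Clique covers with known locations}
We need a hard clique cover problem in which each clique is known to lie in a small given set of vertices, its {\it window}. The next lemma is derived from the hardness of label cover in Appendix \ref{app:windows}.

\begin{lemma}\label{lem:windows}
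For every integer $K'\ge1$ there is an integer $\Delta$ for which the following problem is NP-hard. The input is a graph $\cG$ with all degrees less than $\Delta$, and non-empty vertex sets $\cR_1,\dots,\cR_k$ of size at most $\Delta$, such that each vertex lies in at least one and at most $\Delta$ of them. The task is to distinguish between two cases.

YES: the vertices can be partitioned into possibly empty cliques $\cQ_l\subseteq\cR_l$, $l=1,\dots,k$.

NO: the vertices cannot be covered by $K'k$ cliques.
\end{lemma}

From now on fix an integer $K\ge1$ and take an instance of this problem with $K'=6K+1$. In this section and the next, all constants, including those in $O(\cdot)$, depend only on $K$.

\subsection{A test matrix}
Consider
\[
H_0=\bbm1&0&0&1\\1&1&0&0\\0&1&1&0\\0&0&1&1\ebm.
\]
Its diagonal entries are one, and of any two symmetrically placed off-diagonal entries at least one is zero. We call a matrix with these two properties {\it fooling}. Kronecker products of fooling matrices are fooling.

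The first three columns of $H_0$ span its column space, and its first three rows span its row space. So $H_0=B_0U_0=V_0Z_0$ with inner dimension three, where $B_0,Z_0\ge0$ and $U_0,V_0$ have entries in $\{0,\pm1\}$. Choose $j$ with $(3/4)^j\le1/\Delta$ and let $H=H_0^{\otimes j}$.

Let $\cT=\{1,\dots,4^j\}^{2\Delta}$, a set of constant size. Let $H^{(i)}=I\otimes\dots\otimes H\otimes\dots\otimes I$ be the $\cT\times\cT$ matrix with $H$ as the $i$th of its $2\Delta$ factors. Let $\cG'$ consist of disjoint copies of $\cG$ indexed by $\cT$. Its vertices are the pairs $(g,t)$, and we denote their number by $p$. The copies have $k'=k|\cT|$ windows in total, and
\begin{equation}\label{eq:count}
p/\Delta\le k'\le\Delta p.
\end{equation}
Let $E$ be the adjacency matrix of $\cG'$ and $R$ the $p\times k'$ incidence matrix of its windows.

Greedily choose a proper coloring $\chi$ of $\cG$ with colors $1,\dots,\Delta$. Define two block diagonal $p\times p$ matrices, with one block for each vertex $g$ of $\cG$:
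\[
F=\diag\big(H^{(\chi(g))}\big)_g,\qquad G=\diag\big(H^{(\Delta+\chi(g))}\big)_g.
\]
Substituting $H=B_0^{\otimes j}U_0^{\otimes j}$ in every block of $F$ and $H=V_0^{\otimes j}Z_0^{\otimes j}$ in every block of $G$ gives
\begin{equation}\label{eq:FG}
F=BU,\qquad G=VZ,\qquad B,Z\ge0,
\end{equation}
both with inner dimension $r=(3/4)^jp\le k'$. The number of auxiliary endmembers will be governed by $r$ and $k'$ instead of $p$, and this is the purpose of $F$ and $G$. Finally, let
\begin{equation}\label{eq:M}
W=(U+|U|E)G,\qquad M=BW=FG+B|U|EG\ge0.
\end{equation}
All of these matrices are computable in polynomial time, and they and their transposes have norm $O(1)$.

In the YES case, let $Q$ be the $p\times k'$ incidence matrix of the clique partition, repeated in each copy. The reduction does not know $Q$. We have $0\le Q\le R$ and $0\le QQ^T-I\le E$, and therefore
\begin{equation}\label{eq:slack}
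W-UQQ^TG=\big(|U|E-U(QQ^T-I)\big)G\ge0.
\end{equation}

For the NO case we need the zero pattern of $M$. Say that two vertices of $\cG'$ {\it conflict} if they are distinct and not adjacent. We claim that
\begin{equation}\label{eq:fool}
M_{xx}=1\ \text{ for all }x,\qquad M_{xy}M_{yx}=0\ \text{ if $x$ and $y$ conflict}.
\end{equation}
Let $x=(g,t)$ and $y=(g',t')$. The block $(g,g)$ of $M$ is $H^{(\chi(g))}H^{(\Delta+\chi(g))}$. This is a Kronecker product of fooling matrices, which settles the case $g=g'$. If $g$ and $g'$ are distinct and not adjacent, the block $(g,g')$ is zero.

Now let $g$ and $g'$ be adjacent. Block $g$ of $B|U|$ acts only on coordinate $\chi(g)$. Hence $M_{xy}>0$ forces $t$ and $t'$ to agree outside the coordinates $\{\chi(g),\Delta+\chi(g')\}$, and $M_{yx}>0$ forces them to agree outside $\{\chi(g'),\Delta+\chi(g)\}$. These two sets are disjoint because the coloring is proper. If both entries are positive, it follows that $t=t'$, so $x$ and $y$ are adjacent. This proves (\ref{eq:fool}).

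By (\ref{eq:fool}), each term in an exact non-negative factorization of $M$ meets the diagonal in a clique. The next lemma, proved in Appendix \ref{app:robust}, shows that this argument tolerates a constant error per column.

\begin{lemma}\label{lem:robust}
There is a constant $\eta>0$ with the following property. If $\hat M$ is a product of two non-negative matrices with inner dimension $\ell$, and $\|\hat M-M\|_F\le\eta\sqrt p$, then $\cG'$ can be covered by at most $\ell+p/\Delta$ cliques.
\end{lemma}

In the NO case, $\cG'$ needs more than $(6K+1)k'$ cliques. By (\ref{eq:count}),
\begin{equation}\label{eq:no}
\text{in the NO case,}\quad \ell\le6Kk'\ \Longrightarrow\ \|\hat M-M\|_F>\eta\sqrt p.
\end{equation}

\subsection{Noise-free data}\label{sec:free}
We now embed a multiple of $M$ in nearly pure data. Let $\eps>0$, let $\beta\in(0,1)$ be a small rational constant to be fixed below, and put $\alpha=\beta\eps$. Define
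\[
\bar u=\alpha|U|R,\qquad \bar v=\alpha R^T|V|,
\]
and
\[
A^0=\bbm I&\bar u&2\bar u\bar v\\0&I&\bar v\\0&0&I\\ \beta B&0&0\ebm,\qquad
S^0=\bbm I&\bar u&2\bar u\bar v&\beta\alpha^2W\\0&I&\bar v&0\\0&0&I&\beta Z\ebm,\qquad
X^0=A^0S^0.
\]
The identity blocks have sizes $r$, $k'$ and $r$. So the inner dimension is $n=2r+k'\le3k'$, and $X^0$ has $d=n+p$ columns. The matrix $X^0$ is computed without $Q$, and its lower right $p\times p$ block is $\beta^4\eps^2M$. The factor $S^0$ may have negative entries, since $W$ may.

In the YES case, a change of basis makes both factors non-negative. Let
\[
u=\alpha UQ,\qquad v=\alpha Q^TV,\qquad
\Gamma=\bbm I&u&0\\0&I&-v\\0&0&I\ebm,\qquad
\Gamma^{-1}=\bbm I&-u&-uv\\0&I&v\\0&0&I\ebm.
\]
Then $X^0=A'S'$ for $A'=A^0\Gamma$ and $S'=\Gamma^{-1}S^0$. Using (\ref{eq:FG}), we find
\[
A'=\bbm I&\bar u+u&\bar u(2\bar v-v)\\0&I&\bar v-v\\0&0&I\\ \beta B&\beta\alpha FQ&0\ebm,\qquad
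S'=\bbm I&\bar u-u&2\bar u\bar v-u(\bar v+v)&\beta\alpha^2(W-UQQ^TG)\\
0&I&\bar v+v&\beta\alpha Q^TG\\0&0&I&\beta Z\ebm.
\]
Both matrices are non-negative, because $|u|\le\bar u$, $|v|\le\bar v$ and (\ref{eq:slack}) holds.

It remains to normalize. Let $D_A$ and $D_X$ be the diagonal matrices of the column sums of $A'$ and $X^0$, and set
\begin{equation}\label{eq:norm}
X=X^0D_X^{-1},\qquad A=A'D_A^{-1},\qquad S=D_AS'D_X^{-1}.
\end{equation}
The column sums of $A'$ lie in $[1,1+O(\beta)]$. Those of $X^0$ are at most $1+O(\beta)$, and they are positive because $Z$ has no zero column. The three matrices in (\ref{eq:norm}) are stochastic, and $X=AS$.

For $i\le n$, column $i$ of $D_AS'$ has $i$th entry at least one, and its other entries sum to $O(\beta\eps)$. Hence $S_{ii}\ge1-O(\beta\eps)$. Also, $A$ is within $O(\beta)$ in norm of an identity matrix padded with zero rows. So we can fix $\beta$, depending only on $K$, such that the column sums of $X^0$ lie in $(0,2]$ and $(X,n)\in\cC(\eps,0,1/2)$. The nearly pure pixels are the first $n$ columns. This leads to the following theorem.

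\begin{thm}\label{thm:free}
For every integer $K\ge1$ there is $c_K>0$ such that the following holds for each rational $\eps\in(0,1]$. Unless P${}={}$NP, no polynomial time algorithm returns, for all $(X,n)\in\cC(\eps,0,1/2)$, matrices $\hat A,\hat S\ge0$ of inner dimension at most $Kn$ with
\[
\rms(X-\hat A\hat S)\le c_K\eps^2.
\]
This is true even if the algorithm is given a pixel of purity at least $1-\eps$ for each endmember.
\end{thm}

\begin{proof}
Take a positive rational $c_K\le\eta\beta^4/(2\sqrt{6\Delta+1})$ and suppose that such an algorithm exists. Given an instance of Lemma \ref{lem:windows}, compute $X^0$. Reject if it has a negative entry or a column sum outside $(0,2]$. Otherwise run the algorithm on $(X,n)$ for its polynomial time bound, and accept exactly when its output has the stated properties. By the construction above, every YES instance is accepted.

Suppose an instance is accepted. Then
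\[
\|X^0-\hat A\hat SD_X\|_F\le2c_K\eps^2\sqrt d.
\]
We only use $n\le6k'$, which by (\ref{eq:count}) gives $d=n+p\le(6\Delta+1)p$. Restrict to the lower right $p\times p$ block and divide by $\beta^4\eps^2$. This gives a non-negative product $\hat M$ of inner dimension at most $6Kk'$ with $\|\hat M-M\|_F\le\eta\sqrt p$. By (\ref{eq:no}), the instance is not a NO instance.
\end{proof}

\subsection{Application to the refinement step}
With its sparsity weights set to zero and all radii equal to $a$, the refinement problem of \cite{EMOSX} is
\begin{equation}\label{eq:refine}
\min_{A\ge0,\ S\ge0}\ \tfrac12\|AS-X\|_F^2\quad\text{such that}\quad\|A_i-\tilde A_i\|_2<a\ \text{ for all }i,
\end{equation}
where $\tilde A$ consists of columns of $X$. Take $\eps=a/3$ and let $\tilde A$ consist of the nearly pure pixels. For data in $\cC(\eps,0,1/2)$ the true endmembers satisfy $\|A_i-\tilde A_i\|_2\le2\eps<a$, so the minimum is zero. Theorem \ref{thm:free} with $K=1$ gives the following.

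\begin{cor}
There is an absolute constant $c>0$ such that, for each fixed rational $a\in(0,1]$, it is NP-hard to find, given $X$ and $\tilde A$, a feasible point of (\ref{eq:refine}) with value at most $ca^4d$, even when the minimum is zero.
\end{cor}

\section{An extended construction}\label{sec:ext}
In Section \ref{sec:free}, both factors contained an unknown part of size $\eps$. If the endmembers are nearly dependent, the abundances can change by as much as order $\theta$ while the effect on the data stays below the noise level. We use this to obtain the term $\eps\theta$ in (\ref{eq:Phi}).

\subsection{Nearly dependent endmembers}\label{sec:dep}
Assume $\eps\theta>0$. Let $\Pi=H_0-I$, which is a cyclic shift, and put
\[
L=(\tfrac12+\sigma)I+(\tfrac12-\sigma)\Pi,\qquad \xi=(1,-1,1,-1)^T.
\]
The matrix $L$ is stochastic, $L\xi=2\sigma\xi$, and $\|Lz\|\ge2\sigma\|z\|$ by the triangle inequality. Its columns are well separated for every $\sigma\in[0,1/2]$. Indeed, with indices modulo four, the functional $z_i+z_{i+1}/2$ is at least $3/4$ on $L_i$ and at most $1/2$ on the other columns. Write $\tilde L_i=L_i\otimes I_{k'}$.

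We describe the factors in the YES case first, and then check that the data do not depend on $Q$. Keep $\alpha=\beta\eps$, $u$ and $\bar u$ from Section \ref{sec:free}, and let
\[
s=\beta\theta\,Q^TG,\qquad \bar s=\beta\theta\,R^TG,
\]
so that $0\le s\le\bar s$. Define
\[
A'=\bbm I&\bar u+u&\bar u&0&0&0\\
0&\tilde L_1&\tilde L_2&\tilde L_3&\tilde L_4&0\\
0&0&0&0&0&1\\
\beta B&\beta Bu&0&0&0&0\ebm,\qquad
S^{\rm test}=\bbm \alpha\beta\theta W-us\\ s\\ \bar s-s\\ s\\ \bar s-s\\ \mathbf 1^T\ebm.
\]
The inner dimension is $n=r+4k'+1\le6k'$. Let $S^{\rm pure}$ be the $n\times n$ identity matrix with its $(1,2)$ block replaced by $\bar u-u$, and let $S'=[S^{\rm pure},S^{\rm test}]$. Both $A'$ and $S'$ are non-negative, since $Bu=\alpha FQ$ and the first block of $S^{\rm test}$ is a positive multiple of (\ref{eq:slack}).

The product $A'S^{\rm pure}$ agrees with $A'$ except in the second block column. That block column and the product $A'S^{\rm test}$ are, respectively,
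\[
\bbm 2\bar u\\ \tilde L_1\\0\\ \beta B\bar u\ebm
\qquad\text{and}\qquad
\bbm \alpha\beta\theta W+\bar u\bar s\\ (\tilde L_2+\tilde L_4)\bar s+2\sigma\,\xi\otimes s\\ \mathbf 1^T\\ \beta^3\eps\theta M\ebm.
\]
The only term of $A'S'$ that depends on $Q$ is $2\sigma\,\xi\otimes s$. Let $X^0$ be the matrix obtained by dropping it. Then $X^0$ can be computed for every instance, it has $d=n+p$ columns, and its lower right $p\times p$ block is $\beta^3\eps\theta M$.

In the YES case, $X^0\ge0$. The dropped term has zero column sums, so $X^0$ has the same column sums as $A'S'$. These, and the column sums of $A'$, lie in $[1,1+O(\beta)]$. Normalizing as in (\ref{eq:norm}) therefore gives stochastic matrices $X$, $A$ and $S$. We verify the four conditions for a small $\beta$ that depends only on $K$.

Condition (i) holds as before, because $\|S^{\rm pure}-I\|=O(\beta\eps)$. For (ii), note that $\sigma\theta\le\delta$ by (\ref{eq:Phi}), and
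\[
\|X-AS\|\le8\sigma\|s\|=O(\beta)\,\sigma\theta\le\delta.
\]
For (iii), split $z$ into parts $z^1,z^2,z^3$ of lengths $r$, $4k'$ and $1$. Since $2\sigma\le1$, the first three block rows of $A'$ give
\[
\|A'z\|\ge2\sigma\big(\|z^1\|-O(\beta)\|z^2\|\big)+2\sigma\|z^2\|+\|z^3\|\ge2\sigma(1-O(\beta))\|z\|.
\]
After normalization, $\|Az\|\ge\sigma\|z\|$. For (iv), the matrix $A$ is within $O(\beta)$ of $\diag(I,L\otimes I,1)$ padded with zero rows. Each column of that matrix is separated from all the others, with margin at least $1/4$, by a functional with coefficients in $[0,1]$. So the distances in (iv) are at least $1/4-O(\beta)\ge1/10$. Thus $(X,n)\in\cC(\eps,\delta,\sigma)$.

\subsection{The combined lower bound}
We can now match every term of Theorem \ref{thm:upper}.

\begin{thm}\label{thm:lower}
For every integer $K\ge1$ there is $c_K>0$ such that the following holds for all rational $\eps,\delta\in[0,1]$ and $\sigma\in[0,1/2]$ with $\Phi>0$. Unless P${}={}$NP, no polynomial time algorithm returns, for all $(X,n)\in\cC(\eps,\delta,\sigma)$, matrices $\hat A,\hat S\ge0$ of inner dimension at most $Kn$ with
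\[
\rms(X-\hat A\hat S)\le c_K\,(\delta+\eps^2+\eps\theta).
\]
This is true even if the algorithm is given a pixel of purity at least $1-\eps$ for each endmember.
\end{thm}

\begin{proof}
The largest of the three terms is at least $\Phi/3$, so it suffices to treat each term separately when it is positive.

For $\eps^2$, use Theorem \ref{thm:free} and the inclusion $\cC(\eps,0,1/2)\subseteq\cC(\eps,\delta,\sigma)$.

For $\eps\theta$, repeat the proof of Theorem \ref{thm:free} with the matrix $X^0$ of Section \ref{sec:dep} and with $\eps\theta$ in place of $\eps^2$. Again $n\le6k'$ and $d=n+p$, and in the YES case the column sums lie in $(0,2]$. The block $M$ now appears with the factor $\beta^3\eps\theta\ge\beta^4\eps\theta$, so the same estimate applies.

For $\delta$ no complexity assumption is needed. Take $n=1$, $A=e_1$, $S=\mathbf 1^T$ and
\[
X=\bbm(1-\delta/2)\mathbf 1^T\\(\delta/2)I_{2K}\ebm.
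\]
This pair lies in $\cC(\eps,\delta,\sigma)$. Every matrix of rank at most $K$ is at Frobenius distance at least $\sqrt K$ from $I_{2K}$. Hence $\rms(X-\hat A\hat S)\ge\delta/\sqrt8$.
\end{proof}

The selected columns $Y$ already satisfy $\|X-YS\|\le\delta+\rho_A=O(\eps+\delta)$. So, unless P${}={}$NP, efficient refinement improves the order of this worst case guarantee exactly when $\eps$ is small and the noise is small compared with both $\eps$ and $\sigma$. In that regime the single convex step (\ref{eq:lp2}) achieves all of the possible improvement, up to a constant factor.

\section{Future research}
Assuming P${}\ne{}$NP, we have found the order of the smallest residual that polynomial time algorithms can guarantee for nearly pure data with well separated endmembers. The constants $c_K$ from our reduction are very small, and their true decay in $K$ is unknown. We fixed the separation in (iv) at a constant. For noisy data or dependent endmembers, the optimal dependence on this separation is left open. Finally, in our hard instances the number of endmembers is proportional to the numbers of bands and pixels. Hyperspectral images have few endmembers, so it would be useful to know whether noise-free, nearly pure data with independent endmembers can be factored exactly in time $f(n)$ times a polynomial in the input size.

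\appendices
\section{Proof of Lemma \ref{lem:select}}\label{app:select}
\begin{proof}
All distances are measured in $\nu$. For a stochastic vector $s$ with $s_i<1$ we have $As-A_i=(1-s_i)(y-A_i)$, where $y$ lies in the convex hull of the other endmembers. So for every stochastic $s$,
\begin{equation}\label{eq:two}
(1-s_i)/10\le\nu(As-A_i)\le4(1-s_i).
\end{equation}
By (i) and (\ref{eq:two}), each $A_i$ is within $\tau$ of some column $X_{j(i)}$. Call $X_j$ a {\it loner} if it is at distance more than $2\tau$ from the convex hull of the columns $X_l$ with $\nu(X_l-X_j)>162\tau$.

Every $X_j$ is within $2\tau$ of $\sum_iS_{ij}X_{j(i)}$. A loner must therefore be within $162\tau$ of some $X_{j(i)}$, and hence within $163\tau$ of $A_i$.

Conversely, each $X_{j(i)}$ is a loner. If $\nu(X_l-X_{j(i)})>162\tau$, then $\nu(AS_l-A_i)>160\tau$, so $1-S_{il}>40\tau$ by (\ref{eq:two}). A convex combination of such columns is within $\tau$ of a point $As$ with $1-s_i>40\tau$. By (\ref{eq:two}), that point is more than $4\tau$ from $A_i$. So the combination is more than $2\tau$ from $X_{j(i)}$.

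Two loners near the same endmember are within $326\tau<1/20$ of each other. Loners near different endmembers are at least $1/10-326\tau>1/20$ apart. The loners thus form $n$ recognizable clusters, and we choose one column from each. The column $X_{j_i}$ chosen near $A_i$ has $\nu(AS_{j_i}-A_i)\le164\tau$, and (\ref{eq:two}) gives $1-S_{i,j_i}\le1640\tau$.
\end{proof}

\section{Proof of Lemma \ref{lem:windows}}\label{app:windows}
A label cover instance is a bipartite graph with an alphabet $\Sigma$ and a map $\pi_e:\Sigma\to\Sigma$ for each edge $e=(w,w')$. A labeling of the nodes satisfies $e$ if $\pi_e$ sends the label of $w$ to the label of $w'$. We use the following standard consequence of the PCP theorem \cite{ALMSS} and parallel repetition \cite{Raz}, applied to the regular formulas of \cite{Feige}. For each $\gamma>0$ there are $\Sigma$, $d_1$ and $d_2$ such that, on instances with all left degrees $d_1$ and all right degrees $d_2$, it is NP-hard to distinguish whether some labeling satisfies all edges or no labeling satisfies more than a fraction $\gamma$ of them.

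We may assume that all degrees equal $D=d_1d_2$. To arrange this, replace each left node by $d_1$ copies, each right node by $d_2$ copies, and each edge by all edges between the corresponding copies. Choosing a random copy of each node shows that the optimal fraction is unchanged.

\begin{proof}
Take $\gamma<1/(512K'^2)$ and an instance with $n_0$ nodes, which has $Dn_0/2$ edges. Put
\[
f=2|\Sigma|,\qquad q=8K'f^2\,2^{|\Sigma|+f}.
\]
The vertices of $\cG$ are the triples $(e,x,\phi)$, where $e=(w,w')$ is an edge, $x\subseteq\Sigma$, and $\phi$ maps $\{w,w'\}\times\Sigma$ to $\{1,\dots,q\}$. Such a vertex holds the {\it tokens}
\[
(w,a,\phi(w,a))\ \text{ for all $a$ with }\pi_e(a)\in x,\qquad
(w',b,\phi(w',b))\ \text{ for all }b\notin x.
\]
It holds at least one and at most $f$ tokens. Two distinct vertices are adjacent if they share a token.

For each node $w$ and each $i\le q$, let the window $\cR_{w,i}$ consist of all vertices whose edge contains $w$. There are $k=qn_0$ windows, each of size $D2^{|\Sigma|}q^f$, and each vertex lies in $2q$ of them. The required bounds on degrees and windows hold with $\Delta=2D2^{|\Sigma|}q^f$.

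Suppose a labeling $\lambda$ satisfies all edges. The holders of the token $(w,\lambda(w),i)$ form a clique in $\cR_{w,i}$. These cliques cover each vertex $(e,x,\phi)$, because either $\pi_e(\lambda(w))\in x$ or $\lambda(w')\notin x$. Removing repeated vertices gives the YES case.

Now suppose that at most $K'k$ non-empty cliques cover $\cG$. We will find a labeling that satisfies more than a fraction $\gamma$ of the edges. Call a clique {\it central} if all its members share a token, and mark one such token for each central clique.

Non-central cliques are small. Fix a member $z$ of one, and for each token $t$ of $z$ fix a member $z_t$ that does not hold $t$. Every member holds some token $t$ of $z$, and also a token of $z_t$, which is different from $t$. So every member holds one of at most $f^2$ pairs of distinct tokens. A given pair is held by at most $D2^{|\Sigma|}q^{f-2}$ vertices. Hence the non-central cliques together cover at most
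\begin{equation}\label{eq:noncentral}
K'qn_0\cdot f^2D2^{|\Sigma|}q^{f-2}=\frac{Dn_0}{8}\,(q/2)^f
\end{equation}
vertices.

Let $\Lambda(w)$ be the set of labels $a$ for which more than $q/2$ of the tokens $(w,a,\cdot)$ are marked. At most $K'qn_0$ tokens are marked, so $\sum_w|\Lambda(w)|\le2K'n_0$. Call an edge $e=(w,w')$ {\it bad} if $\pi_e(\Lambda(w))\cap\Lambda(w')=\emptyset$.

For a bad edge take $x=\Lambda(w')$. Then $\pi_e(a)\in x$ implies $a\notin\Lambda(w)$, and $b\notin x$ means $b\notin\Lambda(w')$. So for at least $(q/2)^f$ choices of $\phi$, the vertex $(e,x,\phi)$ holds no marked token and must lie in a non-central clique. By (\ref{eq:noncentral}), at most $Dn_0/8$ edges are bad.

At most $n_0/8$ nodes have $|\Lambda(w)|>16K'$, and they meet at most $Dn_0/8$ edges. Therefore at least half of all edges are not bad and have at most $16K'$ listed labels at each end. Label each node $w$ independently and uniformly from $\Lambda(w)$, or arbitrarily if this set is empty. The expected fraction of satisfied edges is at least $1/(512K'^2)>\gamma$. Thus label cover instances of value at most $\gamma$ yield the NO case.
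\end{proof}

\section{Proof of Lemma \ref{lem:robust}}\label{app:robust}
\begin{proof}
We may assume $\ell\le p$, since otherwise single vertices give the cover. We will choose $\eta\le1$. Since $\|M\|=O(1)$, there is a constant $C_0$ with $\|\hat M\|_F\le C_0\sqrt p$. Put $\zeta=2C_0\eta$. Write $\hat M=\hat F\hat G$ with $\hat F,\hat G\ge0$, and let $w_{ix}=\hat F_{xi}\hat G_{ix}$, so that $\hat M_{xx}=\sum_iw_{ix}$.

Let $\sum'$ denote a sum over ordered conflicting pairs $(x,y)$. We have $w_{ix}w_{iy}=(\hat F_{xi}\hat G_{iy})(\hat F_{yi}\hat G_{ix})$. By (\ref{eq:fool}), at least one of $\hat M_{xy}$ and $\hat M_{yx}$ equals the corresponding entry of $\hat M-M$. Non-negativity and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:conf}
\sum_i{\sum}'w_{ix}w_{iy}\le{\sum}'\hat M_{xy}\hat M_{yx}\le2\|\hat M-M\|_F\|\hat M\|_F\le\zeta p.
\end{equation}

Let $\tau=1/(4\Delta^2)$ and call a weight {\it light} if it is less than $\tau$. Let $\mu_i$ be the sum over $x$ of the light weights $w_{ix}$, and let $\mu=\frac1p\sum_i\mu_i$. Each vertex conflicts with all but at most $\Delta$ vertices, itself included. Expanding the square therefore gives
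\[
\mu_i^2\le\Delta\tau\mu_i+{\sum}'w_{ix}w_{iy}.
\]
Since $(\sum_i\mu_i)^2\le\ell\sum_i\mu_i^2$ and $\ell\le p$, inequality (\ref{eq:conf}) implies $\mu^2\le\Delta\tau\mu+\zeta$. Hence $\mu\le\Delta\tau+\sqrt\zeta$.

Let $\mathcal K_i=\{x:w_{ix}\ge\tau\}$. A vertex $x$ that lies in no $\mathcal K_i$ either has $\hat M_{xx}<1/2$ or carries a total light weight of at least $1/2$. There are at most $4\eta^2p$ vertices of the first kind and at most $2\mu p$ of the second.

By (\ref{eq:conf}), there are at most $\zeta p/\tau^2$ triples $(i,x,y)$ in which $x,y\in\mathcal K_i$ conflict. For each such triple, delete $x$ from $\mathcal K_i$. The remaining sets are $\ell$ cliques, and they cover all but at most
\[
\Big(4\eta^2+\frac1{2\Delta}+2\sqrt\zeta+\frac{\zeta}{\tau^2}\Big)p
\]
vertices. For a small enough constant $\eta$, this is at most $p/\Delta$. We cover these vertices one at a time.
\end{proof}

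\end{document}
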